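# When Is One Anchor Enough to Measure Value?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender system can optimize the probability that a user values an item only if that probability can be recovered from logged behavior. Milli, Belli and Hardt recover it using a Bayesian network and an anchor variable. Their theorem also takes as input the prior of value and the distribution of the anchor's parents given value, and neither of these is observed. We determine exactly when both inputs can be dropped. For a childless anchor that never fires on valued items, we give a polynomial-time test that applies to every directed acyclic graph (DAG) on binary variables. If the graph passes, the observed distribution alone identifies value for almost every choice of parameters. If it fails, identification is impossible on an open set of parameters. The positive conclusion extends to anchors with a small error rate. The Twitter network of Milli et al. passes the test.

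## 1 Introduction

Platforms log what users do, but would like to optimize what users value. Milli, Belli and Hardt (2021) connect the two through a latent variable model (LVM). It is a Bayesian network on a hidden binary value $V$, observed behaviors $\mathbf B$, and an observed *anchor* $A$, such as a click on "See less often". Their Theorem 1 recovers the objective $\mathbb P(V\mid A,\mathbf B)$ from $\mathbb P(A,\mathbf B)$ and $\mathbb P(A\mid V,\mathbf B)$. Their Corollary 2, the version they deploy, replaces the second input by

$$\mathbb P(V=1\mid A=1),\qquad \mathbb P(V),\qquad \mathbb P(W\mid V),$$

where $W$ is the set of observed parents of $A$.

The first quantity expresses what the anchor means, and they set it to zero. The other two are facts about a variable that nobody observes. They take the prior to be uniform and estimate $\mathbb P(W\mid V)$ by a method they describe as heuristic. Are these two inputs needed? For which networks is the meaning of the anchor enough?

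### 1.1 Our contributions

1. We give a necessary and sufficient graphical condition for $\mathbb P(A,\mathbf B)$ alone to identify $\mathbb P(V\mid A,\mathbf B)$ at almost every parameter, when $A$ is childless and $\mathbb P(V=1\mid A=1)=0$ (Theorem 1). The condition can be checked in polynomial time. Value may have any parents and children, and the anchor may have any other parents.

2. We show that the Twitter network satisfies the condition, and we compute its two extra inputs from observed quantities (Section 4).

3. On every graph that satisfies the condition, an unknown anchor error $\epsilon$ causes only $O(\epsilon)$ bias. Under the assumptions of Milli et al., a known and sufficiently small error still allows exact identification (Corollary 2).

### 1.2 Anchors and missing edges

When the anchor fires, we know that $V=0$. The data therefore reveal $\mathbb P(\mathbf B,V=0)$ up to an unknown factor that depends only on $W$. Each missing edge of the network imposes equations on this factor, and we must decide whether they have one solution.

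Our test tracks the variables on which the factor cannot depend, and it shrinks the graph as it goes. Often this settles the question. The remaining cases come down to a comparison of unknowns with equations. We determine the graphs for which the comparison is a tie and show that a tie allows a second solution.

## 2 Related work

The argument of Milli et al. is a matrix adjustment with known error rates, as in Kuroki and Pearl (2014). Halpern, Horng and Sontag (2015) use anchors whose only parent is the latent variable.

An exact anchor also gives a positive-unlabeled learning problem (Elkan and Noto, 2008), in which $W$ is the set of propensity attributes of Bekker, Robberechts and Davis (2019). Known sufficient conditions include irreducibility within each stratum of $W$, as discussed by Bekker et al., and logistic functional forms (Furmańczyk et al., 2022). Closest to our work, Hirose, Narahara and Kanamori (2026) estimate class priors from a conditional independence between features. In their setting the class-conditional distributions are the same in both samples, which corresponds to $W=\emptyset$. We allow any $W$, use all the constraints of the network, and prove a converse.

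For models without an anchor, Allman, Matias and Rhodes (2009) and Gordon et al. (2023) give sufficient conditions for identification up to label swapping. Allman, Rhodes, Stanghellini and Valtorta (2015) classify the binary networks in which one hidden node is a parent of all observed nodes and at most four nodes are observed. Stanghellini and Vantaggi (2013) characterize local identification of undirected models with one hidden binary node. These results do not decide our question. Anchored models form a null set on the boundary of the unrestricted model, and they can be identified when the unrestricted model is not (Example 2).

We borrow several ideas. The reduction to a core is an instance of the factorization of Tian and Pearl (2002). The use of Markov equivalence, low-rank slices and marginalization of sinks follows Allman et al. (2015). Passing information along missing edges resembles the identifying sequences of Stanghellini and Vantaggi and the complement-graph conditions for Gaussian models in Leung, Drton and Hara (2016).

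## 3 Identification of the LVM from the anchor alone

Let $G$ be a DAG on binary variables $V,A,B_1,\dots,B_n$, in which $A$ has parents $\{V\}\cup W$.

*Notation.* We write $\mathrm{pa}(i)$ for the parents of $i$ other than $V$. In formulas, the name of a node also denotes its value.

**Assumption 1 (Childless anchor).** No edge leaves $A$.

**Assumption 2 (Exact anchor).** $\mathbb P(A=1\mid V=1,W)=0$.

Milli et al. make both assumptions in their application. Exchanging the labels of $V$ covers positive feedback.

The parameter $\theta$ lists the conditional probability tables of $V$ and $\mathbf B$, together with the rates $a(w)=\mathbb P(A=1\mid V=0,W=w)$. It ranges over an open unit cube $\Theta$. We call $\theta$ *identified* if every $\theta'\in\Theta$ with the same $\mathbb P(A,\mathbf B)$ has the same $\mathbb P(V\mid A,\mathbf B)$. Since the joint distribution determines the tables, this forces $\theta'=\theta$.

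### 3.1 Conditions for identification

A *core* $\Gamma$ is a DAG on $\{V\}\cup M$ in which each node of $M$ is either a child of $V$ or has no parents. To form the *core of $G$*, first delete $A$. Then keep $V$, its children, and the parents of these nodes. Finally, delete all edges into observed nodes that are not children of $V$.

We use the following terms for a core.

- An *input* is a node of $M$ without parents. It is *idle* if it has no children.
- A *sink* is a child of $V$ without children. Its *non-parents* are the nodes of $M$ other than itself and its parents.
- The *families* are $\mathrm{pa}(V)$ and the sets $\{i\}\cup\mathrm{pa}(i)$ for children $i$ of $V$. Two nodes, possibly equal, are *linked* if some family contains both.
- The core is *complete* if any two of its nodes, including $V$, are adjacent unless both are inputs.
- The core is *critical* if it becomes complete on deleting a sink with exactly one non-parent (*type I*), or on deleting an idle input (*type II*).
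- Repeatedly delete a sink with no non-parents, for as long as one exists. The deleted set $S$ is the *cap*, and the remaining core is the *base*.
- The core *absorbs* an integer $j$ if $|S|\ge j$, or if $|S|=j-1$ and the base is critical.

**The test.** Start with the core $\Gamma$ of $G$ and two sets of *marked* nodes, $R_0=M\setminus W$ and $R_1=\emptyset$. Write $R=R_0\cup R_1$. Deleted nodes lose their marks. Repeatedly apply the first applicable step.

1. If there is an idle input, delete it. Otherwise, if inputs exist and all are parents of $V$, reverse their edges to $V$ and join them by a complete DAG.
2. If a node of $R_0$ is linked to a node of $R_1$, answer **yes**.
3. If $i\in R_v$ is not linked to some $j\in M\setminus R_{1-v}$, add $j$ to $R_{1-v}$.
4. If a sink is marked, delete it.
5. If $R=\emptyset$, answer **no**.
6. If the cap is nonempty, answer **no** if $\Gamma$ absorbs $|R|$, and otherwise delete the cap.
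7. Choose a sink $k$. Answer **no** if $|R|=1$, $k$ has exactly one non-parent, and $\Gamma-k$ absorbs $2$. Otherwise answer **yes**.

We record what holds when Steps 1–5 do not apply. There is a sink, since otherwise Step 1 would apply. Each sink $k$ is unmarked, so by Step 3 it is linked to every marked node. Thus

$$\emptyset\ne R\subseteq \mathrm{pa}(k).\tag{1}$$

By Step 2, one of $R_0,R_1$ is then empty. By Step 3, every marked node is linked to every node of $M$.

Moreover, by Step 1, deleting children of $V$ cannot produce a complete core that has inputs. A complete core with empty cap has only inputs in $M$. Hence a base of $\Gamma$ or $\Gamma-k$ that contains an observed node is not complete, and a base of type I has no inputs.

**Theorem 1.** *Under Assumptions 1 and 2, the test stops in time polynomial in $n$. If it answers yes, almost every $\theta\in\Theta$ is identified. If it answers no, there is a nonempty open subset of $\Theta$ in which no parameter is identified.*

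*Proof.* Each step that does not answer deletes a node, adds a mark, or eliminates all inputs. So there are $O(n)$ steps, each taking polynomial time.

Section 3.2 divides the triples $(\Gamma,R_0,R_1)$ into *rigid* and *loose* ones. Proposition 1 shows that the first conclusion holds if the initial triple is rigid, and the second if it is loose. By Propositions 2 and 3, the steps that do not answer preserve this status. A yes is given only to rigid triples (Propositions 2 and 4), and a no only to loose triples (Propositions 2, 5 and 6). ∎

Many networks can be settled at a glance.

**Corollary 1.** *If no family of the core of $G$ contains $M\setminus W$, almost every $\theta$ is identified.*

*Proof.* We check that $R_0$ never lies in a family and never contains an idle node. Steps 1 and 3 preserve this. If Step 4 deletes $k\in R_v$, then, since Steps 2 and 3 do not apply, $R_{1-v}$ is the set of non-parents of $k$ and $R_v$ lies in the family of $k$. So $v=1$, and no node of $R_0$ is deleted or becomes idle. By (1), Steps 5–7 are never reached. The test therefore ends at Step 2. ∎

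**Example 1.** Let $x\to y\to k$, with all three nodes children of $V$. For $W=\{k\}$ the answer is yes. For $W=\{x,k\}$, Step 7 answers no.

**Example 2.** Let $x\to k\leftarrow y$, with all three nodes children of $V$, and let $W=\{k\}$. The base is critical, and Step 6 answers no.

Now add an input $z$ with children $x,y,k,A$. The base is no longer critical, the cap $\{k\}$ is deleted, and the answer becomes yes. This happens although $x$ and $y$ are dependent given $V$ and $W$. Without Assumption 2, the model given $z$ would have 33 parameters for 30 free probabilities.

### 3.2 Rival models

A *cell* is a point of $\{0,1\}^M$. A *$D$-face* is a set of cells obtained by fixing all coordinates outside $D$. A *Markov pair* of a core is a pair $f=(f_0,f_1)$ of functions on cells of the form

$$f_v(x)=p(v\mid x_{\mathrm{pa}(V)})\prod_{i\text{ child of }V}p(x_i\mid v,x_{\mathrm{pa}(i)}),$$

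with positive tables. Put $F=f_0+f_1$, and let $o=f_1/f_0$ be the *odds*.

A *rival* of $f$ is a Markov pair $g$ with $g_0+g_1=F$. Examples are $f$ itself and the *swap* $(f_1,f_0)$. The *ratios* $t_v=g_v/f_v$ of a rival satisfy

$$t_0-1=(1-t_1)\,o.\tag{2}$$

A rival is *admissible* if $t_v$ does not depend on the coordinates in $R_v$, for $v=0,1$. The triple $(\Gamma,R_0,R_1)$ is *rigid* if, for almost every choice of tables, $f$ is its own only admissible rival. Otherwise the triple is *loose*. Exchanging $R_0$ and $R_1$ does not change the status.

All sets below are semialgebraic, and we use standard facts about them (Bochnak, Coste and Roy, 1998). A subset of a manifold has positive measure if and only if it has full dimension, if and only if it has interior. Semialgebraic maps do not raise dimension. The dimension of the domain of such a map is at most that of its image plus that of its largest fiber. These facts give the following principle.

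*Counting principle.* Suppose a set of candidates has dimension less than $e$, and each candidate is compatible only with a set of tables of codimension at least $e$. Then almost all tables are compatible with no candidate.

We often fix some tables and vary the others, using Fubini's theorem without comment.

**Proposition 1.** *If the initial triple is rigid, almost every $\theta$ is identified. If it is loose, the unidentified parameters contain a nonempty open set.*

*Proof.* The tables of the behaviors that are not children of $V$ are conditional probabilities among observed variables. Dividing $\mathbb P(\mathbf B)$ and $\mathbb P(\mathbf B,A=1)$ by their product leaves $F$ and $af_0$. So $\theta'$ has the same observed distribution as $\theta$ exactly when it shares those tables, its Markov pair is a rival of $f$, and $t_0=a/a'$. Such a rival is admissible.

Conversely, an admissible rival $g\neq f$ gives a valid $\theta'\ne\theta$, with $a'=a/t_0$, whenever the rates $a(w)$ are small enough. ∎

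**Lemma 1.** *For almost every $f$, the following hold.*

- **(G1)** *If $i$ is not idle, $o$ is nonconstant on every $\{i\}$-face.*
- **(G2)** *If $i\ne j$ are linked, $o$ has rank two on every $\{i,j\}$-face.*
- **(G3)** *If $r,i,j$ are distinct and $r$ is linked to both $i$ and $j$, then on every $\{r,i,j\}$-face the functions $1$, $o|_{r=0}$, $o|_{r=1}$ of $(i,j)$ are linearly independent.*

*Proof.* The odds are a product of one factor per family. The factor of $V$ is an arbitrary positive function. For a child of $V$ and a fixed value of its other parents, let $p_v$ be its probability of being $1$ given $V=v$. Its factor there is

$$\ell=\Big(\frac{1-p_1}{1-p_0},\ \frac{p_1}{p_0}\Big).\tag{3}$$

On $\{p_0\ne p_1\}$, this map is a diffeomorphism onto an open subset of the plane. So the factors fill an open set, and it suffices to find one product of functions on families at which the relevant polynomial is nonzero. Take $2^{i}$, $2^{ij}$ and $2^{ri+(1-r)j}$, respectively. ∎

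In proofs of rigidity we always assume (G1)–(G3).

Let $i\neq j$ be unlinked and not idle. No table involves both, so each member of a Markov pair has rank one on every $\{i,j\}$-face. On one such face, write $f_v=a_v\otimes b_v$, $\xi=a_1/a_0$ and $\eta=b_1/b_0$. Then $o=\xi(i)\eta(j)$, and (G1) says that $\xi$ and $\eta$ are nonconstant. Let $Q$ be the set of real $2\times2$ matrices $X$ such that $X$ and $F-X$ both have rank one. Every rival has $g_0\in Q$ on this face.

**Lemma 2.** *Suppose $\xi$ and $\eta$ are nonconstant.*

*(a) $Q$ is a connected analytic surface. In the coordinate $t=X/f_0$, its tangent plane at both $f_0$ and $f_1$ is $\mathrm{span}(\xi,\eta)$. Near $f_1$ it is parametrized by*

$$t=\frac{(\xi+\nu)(\eta+\mu)}{1+\mu\nu}.\tag{4}$$

*(b) If the ratio $t_v$ of a rival does not depend on $i$ on this face, then $t_{1-v}$ does not depend on $j$ there.*

*(c) For a rival, any two values of $t_0$ on this face determine the other two, up to finitely many choices.*

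*Proof.* In the bases $(a_0,a_1)$ and $(b_0,b_1)$, the matrix $F$ is the identity. So $Q$ consists of the matrices with trace $1$ and determinant $0$, which form a one-sheeted hyperboloid. Its tangent plane at $\mathrm{diag}(1,0)$ and at $\mathrm{diag}(0,1)$ is spanned by $a_1\otimes b_0$ and $a_0\otimes b_1$. Formula (4) describes $X=(a_1+\nu a_0)\otimes(b_1+\mu b_0)/(1+\mu\nu)$. This proves (a).

For (b), take $v=0$ by symmetry. In these bases $g_0$ has second row zero and trace $1$. Then $g_1$ has first column zero, so $g_1=a'\otimes b_1$ for some $a'$.

For (c), return to the original coordinates. A known row of $g_0$ gives the same row of $g_1$, and hence the row directions of both. These directions are independent because $F$ has rank two. Expanding the other row of $F$ in them determines $g_0$. Columns are treated alike.

If instead $X_{00}$ and $X_{11}$ are known, the equations $\det X=\det(F-X)=0$ fix $X_{01}X_{10}$ and $F_{10}X_{01}+F_{01}X_{10}$. This leaves at most two solutions. The other diagonal is symmetric. ∎

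**Lemma 3.** *Let $i$ and $j$ be linked. If, on an $\{i,j\}$-face, $t_0$ does not depend on $i$ and $t_1$ does not depend on $j$, then $t_0=t_1=1$ there.*

*Proof.* If $i=j$, use (2) and (G1). Otherwise (2) reads $\phi(j)=\psi(i)\,o(i,j)$. If one value of $\phi$ or $\psi$ vanishes, they all do. If none vanishes, $o$ has rank one, contrary to (G2). ∎

For a sink $k$, summing over $k$ turns Markov pairs and rivals of $\Gamma$ into those of $\Gamma-k$. A superscript minus denotes these marginals, their odds and their ratios. We write $p_v(k)$ for the table of $k$, suppressing $\mathrm{pa}(k)$.

**Proposition 2.** *Steps 1, 3 and 4 preserve the status of the triple. It is rigid when Step 2 answers and loose when Step 5 answers.*

*Proof.* No Markov pair depends on an idle input. After the reversal in Step 1, the Markov pairs are the old ones multiplied by an arbitrary positive distribution on the inputs. That distribution is determined by $F$, so the ratios of rivals are unchanged. Step 2 is Lemma 3. Step 3 does not change the admissible rivals, by Lemma 2(b). At Step 5 the swap is admissible.

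For Step 4, say $k\in R_0$. Since Steps 2 and 3 do not apply, $R_1$ is the set of non-parents of $k$. If $g\ne f$ is admissible, then $t_0^-=t_0$. Also, $t_1/t_1^-$ is a quotient of two tables of $k$, so $t_1^-$ does not depend on $R_1$. Thus $g^-\ne f^-$ is admissible.

Conversely, let $g^-\ne f^-$ be admissible. Set $g_0=g_0^-\,p_0(k)$. Then

$$g_1=F-g_0=g_1^-\Big[p_0(k)+\frac{p_1(k)-p_0(k)}{t_1^-}\Big].$$

The bracket sums to one over $k$ and does not depend on $R_1$. It is positive when $p_1$ is close to $p_0$. For all such tables, $g\neq f$ is an admissible rival. ∎

### 3.3 Counting rivals

Let $k$ be a sink with a non-idle non-parent. Put $\rho=f_1^-/F^-$ and, for a rival, $\rho'=g_1^-/F^-$. Computing $F/F^-$ in both models gives

$$p_0+(p_1-p_0)\rho=p_0'+(p_1'-p_0')\rho'.$$

Fix the value of $\mathrm{pa}(k)$. By (G1), $p_1\ne p_0$, and $\rho$ varies with each non-idle non-parent. Hence there are constants $\alpha$ and $\beta\ne0$ with

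$$\rho=\alpha+\beta\rho',\qquad t_0=t_0^-\,\big(1-\alpha+\alpha\,\ell(k)\big).\tag{5}$$

Here $\ell$ is given by (3), and the second identity follows from $p_0'=p_0+\alpha(p_1-p_0)$.

**Lemma 4.** *Let $y$ be a non-parent of a sink $k$. Let $R\subseteq\mathrm{pa}(k)$ be a nonempty set of nodes linked to $y$, and put $m=2^{|R|}$. Suppose that on an $(R\cup\{k,y\})$-face $E$, the ratio $t_0$ of a rival does not depend on $R$ and is not identically $1$.*

*Then $t_0^-$ is an $m\times2$ matrix of rank one on $E$. This matrix and $f^-$ confine the $2m$ table entries of $k$ used on $E$ to a set of codimension $2(m-1)$. If $|R|\ge2$, almost every $f$ has no such rival.*

*Proof.* In (5), $t_0$ does not depend on $R$ and the last factor does not depend on $y$. So $t_0^-$ has rank one.

For each value $r$ of $R$, the number $\alpha_r$ is determined by $\rho$ and $\rho'$ at $y=0,1$. It is therefore determined by $f^-$ and this matrix. If some $\alpha_r=0$, then $t_0$ does not depend on $k$ anywhere on $E$. By Lemma 2(b), $t_1$ does not depend on $y$, and Lemma 3 gives $t_0=1$ on $E$. So every $\alpha_r$ is nonzero.

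For each value of $k$, requiring $t_0(k,y{=}0,r)$ to be the same for all $r$ now gives $m-1$ independent affine equations in the numbers $\ell(k,r)$. By (3), these numbers are coordinates on the table entries.

Finally, rank-one $m\times 2$ matrices form a set of dimension $m+1$, which is less than $2(m-1)$ for $m\ge4$. Apply the counting principle. ∎

Next, let $\Delta$ be a core that has empty cap and is not complete, and let $h$ be a Markov pair of $\Delta$. We partition its cells into *tiles*.

- If $\Delta$ has an idle input, fix one, $z$. The tiles are the $\{z\}$-faces, and $Q$ denotes the line of constant vectors on a tile.
- Otherwise $\Delta$ has a sink $k$ with a non-parent $y$. Fix such a pair. The tiles are the $\{k,y\}$-faces, and $Q$ is the surface of Lemma 2.

In both cases $\dim Q$ is half the size of a tile, and every rival has $g_0\in Q$ on each tile. If $\Delta$ is critical, the converse holds: every positive pair with sum $h_0+h_1$ and with $g_0\in Q$ on each tile is a rival.

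**Lemma 5.** *Let $U$ be a nonempty set of cells. Let $\mathcal X$ be a semialgebraic set of functions $g_0$, with $0<g_0<h_0+h_1$, that equal $h_0$ outside $U$ and lie in $Q$ on every tile. Then $\dim\mathcal X\le|U|/2$. The inequality is strict in each of the following cases.*

*(i) Every member of $\mathcal X$ defines a rival, and $\Delta$ is not critical.*

*(ii) For some pair $\{i,j\}$ of distinct non-idle nodes, other than the pair defining the tiles, every $g_0/h_0$ has rank one on all $\{i,j\}$-faces.*

*Proof.* A tile inside $U$ contributes dimension at most half its size. A tile partly inside $U$ contributes strictly less than half the size of that part. Indeed, by Lemma 2(c), a part with three cells contributes at most $1$, and any other proper part contributes $0$. This proves the bound.

Suppose equality holds. Then $U$ is a union of tiles, and $\mathcal X$ contains an open subset of the product of their manifolds $Q$. That product is connected and analytic, so every polynomial identity valid on $\mathcal X$ holds on all of it. In particular, these identities survive when we move $h_0$ slightly along $Q$ on *one* tile of $U$.

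In case (ii), take an $\{i,j\}$-face meeting this tile. It meets the tile in one cell or in two adjacent cells. The values at these cells can be moved freely, by Lemma 2(a) when $Q$ is a surface. We can therefore make $g_0/h_0\ne1$ at exactly one cell of the face. This contradicts rank one.

In case (i), each such move gives a rival, because the Markov property of a positive pair is a system of polynomial identities. We use one observation. *If a Markov pair stays Markov when a little mass is moved between its members at a single cell, the core is complete.* To see this, order the nodes topologically with the inputs first. In an incomplete core, some non-input has an earlier node $j\ne V$ that is not its parent. The move changes its conditional distribution at one value of its predecessors, but not at the value obtained by flipping $j$.

If the tiles are $\{z\}$-faces, the observation shows that $\Delta-z$ is complete, so $\Delta$ is critical.

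If they are $\{k,y\}$-faces, summing the two tangent vectors over $k$ gives positive multiples of the independent vectors $b_0,b_1$. We can thus change exactly one cell of the marginal, and $\Delta-k$ is complete. Moreover, a move in the direction $a_1\otimes b_0$ changes the conditional distribution of $k$ on this tile only. So $k$ has no second non-parent, and again $\Delta$ is critical. ∎

For any core with cap $S$ and base $\Delta$ on the observed nodes $N$, the Markov pairs are

$$f_v(c,x_S)=h_v(c)\,q_v(x_S\mid c),\qquad c\in\{0,1\}^N.$$

Here $h$ is a Markov pair of $\Delta$, and $q_0,q_1$ are arbitrary positive conditional distributions. We write $\omega=h_1/h_0$. A positive pair $g$ with sum $F$ is a rival exactly when its marginal $g^N$ on $N$ is a rival of $h$. The ratio $\tau=g_0^N/h_0$ is

$$\tau(c)=\sum_{x_S}t_0(c,x_S)\,q_0(x_S\mid c).\tag{6}$$

From now on Steps 1–5 do not apply, and by symmetry we take $R=R_0$ and $R_1=\emptyset$.

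At Step 6, put $S'=S\setminus R$, $R'=R\setminus S$, $d=2^{|S'|}$ and $m=2^{|R'|}$. Sinks are unmarked, so $S'\ne\emptyset$. A *block* is an $R'$-face of $\{0,1\}^N$. If $t_0$ does not depend on $R$, then for $c$ in a block $K$, equation (6) becomes

$$\tau(c)=\sum_{\sigma\in\{0,1\}^{S'}}t_0(K,\sigma)\,q_0(\sigma\mid c).\tag{7}$$

**Proposition 3.** *At Step 6, if $(\Delta,R',\emptyset)$ is loose, so is $(\Gamma,R,\emptyset)$. The converse holds if $\Gamma$ does not absorb $|R|$.*

*Proof.* Given an admissible rival $g^N\ne h$, put $g_0=g_0^Nq_0$. Then $F-g_0=g_1^Nq_0+h_1(q_1-q_0)$ is positive for $q_1$ near $q_0$. This proves the first statement.

Now suppose that $(\Delta,R',\emptyset)$ is rigid and $\Gamma$ does not absorb $|R|$. Then $m\ge4$ and $m-d\ge m/2$. The second inequality is strict if $\Delta$ is critical.

It suffices to show that, for almost every $f$, every admissible rival has $\tau$ constant on each block. Rigidity then gives $\tau=1$. The $d$ vectors $q_0(\sigma\mid\cdot)$ are independent on each block for almost every $q_0$, so (7) gives $t_0=1$.

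On a block, these $d$ vectors sum to $1$, and $d-1$ of them vary freely in an open subset of $\mathbb R^m$. If a given nonconstant $\tau$ satisfies (7), one free vector lies in the span of $1$, $\tau$ and the other $d-2$. This condition has codimension at least $m-d$. It is unchanged by adding a constant to $\tau$, and different blocks use different parameters.

Fix $h$ and a nonempty set $J$ of blocks. Consider the ratios $\tau$ of rivals of $h$ that are nonconstant exactly on the blocks in $J$, and assume there are some. By the counting principle, it is enough to find a nonempty $J'\subseteq J$ on which their restrictions, up to an additive constant, have dimension less than $|J'|(m-d)$.

If $\Delta$ has an idle input $z$, let $J'$ consist of a block in $J$ and its image under flipping $z$, which may be the same block. Since $\tau$ does not depend on $z$, the dimension is at most $|J'|m/2-1$.

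Otherwise, let $\{k,y\}$ define the tiles and put $D=R'\cup\{k,y\}$. Each $D$-face is a union of tiles, and also a union of one, two or four blocks. There are three cases.

*Case 1: some $D$-face has blocks both inside and outside $J$.* Let $J'$ be its blocks in $J$, and apply Lemma 2(c).

If the face has two blocks, the constant block contains two cells of each tile. The dimension is then at most $1<m/2$.

If it has four blocks, each of its $m$ tiles has one cell in each block. With one constant block, the dimension is at most $1+m<3m/2$. With two, it is at most $2<m$. Three constant blocks would force the fourth to be constant, since $\tau$ has rank one on tiles.

*Case 2: $J$ is a union of $D$-faces, and $D$ contains an unlinked pair other than $\{k,y\}$.* Let $J'$ be the blocks of one of these faces. Extend the restrictions of $\tau$ by $1$ outside it. Lemma 5(ii) gives dimension less than $|J'|m/2$.

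*Case 3: $J$ is a union of $D$-faces, and all other pairs in $D$ are linked.* On a $D$-face outside $J$, the ratio $\tau$ does not depend on $R'$. We claim that $\tau=1$ there.

If $R'$ avoids $\{k,y\}$, this follows from Lemma 4 for almost every $h$. Otherwise write $\{k,y\}=\{i,j\}$ with $i\in R'$. By Lemma 2(b), $g_1^N/h_1$ does not depend on $j$ on the face. Any node of the nonempty set $R'\setminus\{i\}$ is linked to $j$, so Lemma 3 proves the claim.

Now take $J'=J$. Lemma 5 bounds the dimension by $|J|m/2$, strictly unless $\Delta$ is critical. If $\Delta$ is critical, then $m/2<m-d$. ∎

**Proposition 4.** *If Step 7 answers yes, the triple is rigid.*

*Proof.* The cap is empty, so $k$ has a non-parent $y$. Take $r\in R$, and recall that $r$ is linked to every node of $M$.

Suppose $k$ has a second non-parent $y'$. By (5), for each value of $\mathrm{pa}(k)$, the ratio $t_0^-=(1-\rho')/(1-\rho)$ lies in $\mathrm{span}(1,o^-)$. So $t_0\in\mathrm{span}(1,o)$ on every $\{y,y'\}$-face. Since $t_0$ does not depend on $r$, (G3) makes it constant on these faces. By Lemma 2(b), $t_1$ does not depend on $k$. Lemma 3, applied to $r$ and $k$, gives $t_0=1$.

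If $|R|\ge2$, Lemma 4 gives rigidity.

It remains to treat the case where $R=\{r\}$ and $y$ is the only non-parent. Let $S$ and $\Delta$ now be the cap and base of $\Gamma-k$. Either $S=\emptyset$, or $|S|=1$ and $\Delta$ is not critical. Call the $\{y,r\}$-faces of $\Gamma-k$ *squares*.

Fix $f^-$ and a nonempty set $J$ of squares. Suppose an admissible rival has $t_0\not\equiv1$ exactly above the squares in $J$. By Lemma 4, $t_0^-$ has rank one on these squares, and it imposes a condition of codimension $2|J|$ on the table of $k$. On all other squares $t_0^-=1$. By the counting principle, it suffices to show that the rivals of $f^-$ with such ratios have dimension less than $2|J|$.

If $S=\emptyset$, this is Lemma 5(ii). That lemma applies because the family of $k$ omits $y$, so $y$ and $r$ are still linked in $\Gamma-k$.

If $|S|=1$, let $U$ be the projection of the squares in $J$ to $\{0,1\}^N$. By Lemma 5(i), the possible $\tau$ have dimension less than $|U|/2$. There are two cases.

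*Case $S\subseteq\{y,r\}$.* Here $|U|=2|J|$. Given $\tau$, the rank-one matrix $t_0^-$ on a square is determined by the direction of its factor along $S$. This leaves one dimension per square, and the total is less than $2|J|$.

*Case $S\cap\{y,r\}=\emptyset$.* Let $n_1$ and $n_2$ count the $\{y,r\}$-faces of $U$ that have one and two members of $J$ above them. Then $|U|/2=2n_1+2n_2$.

With one member, $\tau$ determines $t_0^-$. With two, the matrices $T_0,T_1$ of $t_0^-$ satisfy $\tau=qT_0+(1-q)T_1$ entrywise, where $q=q_0(0\mid\cdot)$. So $T_0$ lies on two irreducible quadric cones in $\mathbb R^4$, whose vertices $0$ and $\tau/q$ differ. This leaves at most two dimensions. The total is less than $2n_1+4n_2=2|J|$. ∎

### 3.4 Constructing rivals

We now build admissible rivals whose marginal on the base is at or near the swap $\tau=\omega$.

**Proposition 5.** *If Step 6 answers no, the triple is loose.*

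*Proof.* Suppose $|S|\ge|R|$, so that $d\ge m$. For almost every $q_0$, the linear map (7) is onto. For any $q_1$, and any $h$ with $\omega\not\equiv1$ close enough to $1$, we can therefore solve $\tau=\omega$ with $t_0$ close to $1$. The resulting pair is positive and is an admissible rival other than $f$.

Suppose instead that $|S|=|R|-1$ and $\Delta$ is critical. For type II, any constant $\tau$ near $1$ defines an admissible rival of $h$, so Proposition 3 applies.

For type I, choose distinct $r_1,r_2\in R'$, a node $s\in S'$, and a bijection between the remaining nodes of $S'$ and of $R'$. Write $\omega=\xi\eta$ on each tile. Consider the square linear map

$$(u,u',\nu,\mu)\longmapsto u+u'\xi\eta-\nu\eta-\mu\xi.\tag{8}$$

Here $u,u'$ are constant on each $\{r_1,r_2\}$-face, and $\nu,\mu$ are constant on each tile. Its determinant is a polynomial in the vectors $\xi,\eta$ of all the tiles. We show that this polynomial is not zero.

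The tiles and the $\{r_1,r_2\}$-faces are two partitions into sets of size four. By Hall's theorem, we can choose one cell in each tile so that each $\{r_1,r_2\}$-face receives exactly one. On each tile, let $\xi$ and $\eta$ be the indicators that $k$ and $y$, respectively, differ from their values at the chosen cell. Suppose the image in (8) vanishes.

- The chosen cells give $u=0$.
- Their neighbors within the tiles then give $\nu=\mu=0$.
- Their opposite cells give $u'=0$, because flipping both $k$ and $y$ permutes the $\{r_1,r_2\}$-faces.

So the determinant is not the zero polynomial. We can therefore choose nonconstant $\xi,\eta$ near $1$ such that (8) is invertible and $3/4<\omega<5/4$. Since $\Delta$ has type I and no inputs, a multiple $h^*$ of $(1,\omega)$ is a Markov pair.

Let $q_0^*$ give $s=1$ probability $\omega-1/2$, and let the other nodes of $S'$ copy their partners in $R'$. At $q_0^*$, the right side of (7) is $u+u'\omega$, where $(u,u')$ are linear coordinates for $t_0$. The choice $t_0=1/2+s$ gives $\tau=\omega$.

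Now equate the right side of (7) with (4) on every tile. At $(h^*,q_0^*)$, this system has the solution $t_0=1/2+s$, $\nu=\mu=0$, and its derivative in the unknowns is (8). By the implicit function theorem, a nearby solution exists for all nearby $h$ and all nearby positive $q_0$. Its marginal is a rival of $h$.

This solution satisfies $0<t_0<1+\omega$. Hence

$$F-t_0f_0=h_0\big[\omega q_1+(1-t_0)q_0\big]$$

is positive for $q_1$ near $q_0$. We obtain an admissible rival other than $f$ for a set of tables of positive measure. ∎

**Proposition 6.** *If Step 7 answers no, the triple is loose.*

*Proof.* Here $R=\{r\}$, and $k$ has a single non-parent $y$. Let $S$ and $\Delta$ be the cap and base of $\Gamma-k$, and define squares as in Proposition 4. Either $|S|\ge2$, or $|S|=1$ and $\Delta$ is critical. We construct a pair whose odds do not depend on $r$, so that its swap is admissible, and then we perturb it.

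*Rivals on the base.* We fix a pair $h^*$ with odds $\omega^*$. For $h$ near $h^*$, we also fix a manifold $\Sigma(h)$ of ratios of rivals of $h$. It passes through $\omega$ and depends smoothly on $h$.

- If $|S|\ge2$, take $\omega^*=1$ and $\Sigma(h)=\{\omega\}$.
- If $|S|=1$ and $\Delta$ has type II, take $\omega^*=1$. Let $\Sigma(h)$ consist of the functions near $\omega$ that do not depend on the idle input $z$.
- If $|S|=1$ and $\Delta$ has type I, with tiles defined by $\{k',y'\}$, take $\omega^*=1.01^{k'}1.02^{y'}$. Define $\Sigma(h)$ by (4) on each tile.

In the last case, $\xi/\eta$ takes four distinct values on a tile. So a tangent vector at $\omega^*$ that vanishes at two cells of a tile vanishes on that tile.

*Selected cells.* Above each $c\in\{0,1\}^N$ we select a cell $\varphi(c)$ of $\Gamma-k$. We also choose a set $T\subseteq\{0,1\}^N$.

Suppose $|S|\ge2$. A $(\{y,r\}\setminus S)$-face of $\{0,1\}^N$ with $b$ cells has $2^{|S|}b/4\ge b$ squares above it, each projecting onto the whole face. So we can place the selected cells in distinct squares. Let $T=\{0,1\}^N$.

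Suppose $S=\{s\}$. Select the cells with $y=r$ if $s\in\{y,r\}$, and those with $s\equiv y+r \pmod 2$ otherwise. Each square then contains two diagonally opposite selected cells. This defines a perfect matching on $\{0,1\}^N$. Flipping $z$ (type II) or $k'$ (type I) defines another. The union of two matchings is bipartite. Let $T$ be one side of a bipartition, so that $T$ contains half of every tile.

In all cases, the functions supported on $T$ form a complement to the tangent space of $\Sigma(h^*)$ at $\omega^*$. Each square contains at most one selected cell above $T$.

*The starting pair.* Put $\eta(y)=2^y$. We seek a positive function $\zeta$ of $\mathrm{pa}(k)=M\setminus\{k,y\}$ such that

$$\sum_{x_S}q_0(x_S\mid c)\,\zeta\eta=\omega^*(c)\quad\text{for all }c.\tag{9}$$

The selected cells have distinct projections to $\mathrm{pa}(k)$. Treat the values of $\zeta$ at these projections as unknowns, and put $\zeta=3$ elsewhere. When each $q_0(\cdot\mid c)$ is the point mass at $\varphi(c)$, system (9) is diagonal, with solution $\zeta=\omega^*/\eta$.

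At this solution, two selected cells in one square have $(\eta,\zeta)$ close to $(1,1)$ and $(2,1/2)$, which are independent. So on each square $E$ there is $(\nu_E^*,\mu_E^*)\ne0$ such that $\nu_E^*\eta+\mu_E^*\zeta$ equals $1$ at its selected cell above $T$, if any, and $0$ at any other selected cell.

Now fix a positive $q_0$ close to these point masses, and solve (9). The vectors

$$v_E(c)=\sum_{x_S:\,(c,x_S)\in E}q_0(x_S\mid c)\,(\nu_E^*\eta+\mu_E^*\zeta)\tag{10}$$

include close approximations to all the unit vectors of $T$. Together with the tangent space of $\Sigma(h^*)$, they therefore span all functions on $\{0,1\}^N$.

Also, $\zeta\eta$ is nonconstant above each $c$. It is near $1$ at $\varphi(c)$, and near $1/2$, $2$, $3$ or $6$ at the other cells.

Put $q_1=q_0\zeta\eta/\omega^*$. Choose $0<\xi(0)<\min\zeta$ and $\xi(1)>\max\zeta$. Define the table $p_0(k)$ by $\sum_kp_0(k)\xi(k)=\zeta$, and put $p_1=p_0\xi/\zeta$. This gives a Markov pair $f^*$ with odds $\xi(k)\eta(y)$.

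*The equations near $f^*$.* For $f$ near $f^*$, write the odds above a square $E$ as

$$o|_{r=0}=\xi_E\eta_E,\qquad o|_{r=1}=\frac{(\xi_E+\delta_E)(\eta_E+\delta_E')}{1+\gamma_E},\qquad \eta_E(0)=1.$$

These quantities are smooth in $f$, and $\delta_E=\delta_E'=\gamma_E=0$ at $f^*$. For both values of $r$, define

$$t_0=\frac{(\xi_E+\nu_E)(\eta_E+\mu_E)}{1+\mu_E\nu_E}.$$

At $r=0$ this has the form (4). At $r=1$ it has that form with parameters $\nu_E-\delta_E$ and $(\mu_E-\delta_E')/(1+\gamma_E)$, provided that

$$\delta_E'\nu_E+\delta_E\mu_E=\gamma_E+\delta_E\delta_E'.\tag{11}$$

Suppose that small $(\nu_E,\mu_E)$ satisfy (11) for all $E$, and that the marginal ratio $\tau$ on $N$ lies in $\Sigma(h)$. Then $g=(t_0f_0,\,F-t_0f_0)$ is close to the swap, so it is positive and differs from $f$. Both members have rank one on every $\{k,y\}$-face, and the marginal $g^N$ is a rival of $h$. Hence $g$ is an admissible rival.

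Equation (11) degenerates at $f^*$, so we first replace it by

$$\kappa_E\nu_E+\kappa_E'\mu_E=\kappa_E'',$$

with free coefficients near $(\mu_E^*,-\nu_E^*,0)$. At $f^*$ and these central coefficients, $\nu=\mu=0$ solves the system, with $\tau=\omega^*$. The derivative of $\tau$ along the solution line of square $E$ is the vector (10). By the spanning property and the implicit function theorem, a small solution with $\tau\in\Sigma(h)$ exists for all $f$ in a neighborhood of $f^*$ and all coefficients in a neighborhood of the central ones.

*Realizing the coefficients.* We claim that every function near $\xi\eta$ with rank one on the $\{k,y\}$-faces is the odds of a Markov pair near $f^*$. Factor it as $\ell\,o^-$, where $\ell$ is near $\xi/\zeta$ and does not depend on $y$, while $o^-$ is near $\zeta\eta$ and does not depend on $k$. Keep $h^*$, and adjust $p_0$ and $q_0$ slightly so that

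$$\sum_kp_0\,\ell=1,\qquad \sum_{x_S}q_0\,o^-=\omega^*.$$

This is possible because $\xi/\zeta$ and $\zeta\eta$ are nonconstant in the summation variables. Setting $p_1=p_0\ell$ and $q_1=q_0o^-/\omega^*$ proves the claim.

For small $\lambda>0$, there is consequently an $f$ near $f^*$ with

$$(\delta_E',\ \delta_E,\ \gamma_E+\delta_E\delta_E')=\lambda\,(\mu_E^*,\,-\nu_E^*,\,0)\quad\text{for all }E.$$

On an open neighborhood of this $f$, the coefficients of (11), divided by $\lambda$, lie in the permitted neighborhood. Every pair in this open set has an admissible rival other than itself. ∎

This completes the proof of Theorem 1.

## 4 Application to Twitter

**The network passes the test.** In the network of Milli et al., the anchor is "See less often" and $W=\{\mathtt{NTabView},\mathtt{Click},\mathtt{Open}\}$. Favoriting ($X$) and retweeting ($Y$) each have parents $V$, $\mathtt{Click}$ and $\mathtt{Open}$. They lie outside $W$ and share no family. So Corollary 1 applies.

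**Identifying the extra inputs.** Here the solution is explicit. Fix a value $w$ of $W$ at which the anchor can fire and both $X$ and $Y$ depend on $V$. Put

$$d_X=\mathbb E[X\mid w]-\mathbb E[X\mid w,A=1],$$

and define $d_Y$ likewise. Let $\pi=\mathbb P(V=1\mid w)$. Let $e_X$ and $e_Y$ be the differences of the conditional means between $V=1$ and $V=0$. Then $d_X=\pi e_X$, $d_Y=\pi e_Y$ and $\mathrm{Cov}(X,Y\mid w)=\pi(1-\pi)e_Xe_Y$. Hence

$$\mathbb P(V=1\mid w)=\frac{d_Xd_Y}{d_Xd_Y+\mathrm{Cov}(X,Y\mid w)}.\tag{12}$$

This easy case is the conditional-independence moment argument, as in Hirose et al., applied within a stratum of $W$. Together with $\mathbb P(W)$, it gives $\mathbb P(V)$ and $\mathbb P(W\mid V)$.

**Prerequisites.** On the actual platform some table entries are zero. For example, a user must click or open a notification before favoriting it. Such parameters lie outside $\Theta$, so we treat them directly.

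We read the network as giving $\mathtt{NTabView}$ no parents, $\mathtt{Open}$ the parent $V$, and $\mathtt{Click}$ the parents $V$ and $\mathtt{NTabView}$. Formula (12) still applies to the three strata with $\mathtt{NTabView}=1$ and $(\mathtt{Click},\mathtt{Open})\ne(0,0)$. For each $v$, the matrix

$$\mathbb P(V=v,\mathtt{Click},\mathtt{Open}\mid\mathtt{NTabView}=1)$$

has rank one, so these three entries determine the fourth. This gives $\mathbb P(V)$ and the tables of $\mathtt{Open}$ and $\mathtt{Click}$, since no click occurs without a view. Both extra inputs are again determined by the logs.

## 5 Assessing robustness

Users sometimes give negative feedback on items they value. Milli et al. allow a known error $\epsilon=\mathbb P(V=1\mid A=1)$. They pair it with *one-sided conditional independence*, which says that $\mathbb P(V=1\mid A=1,W=w)=\epsilon$ for all $w$.

Let $\Psi(\theta)$ be the observed distribution under an exact anchor. It is a polynomial map on the closed cube $\bar\Theta$.

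**Corollary 2.** *Suppose the test answers yes. For almost every $\theta$ there are $L,\epsilon_0>0$ with the following properties. Let $\mathbb P$ have the parameters $\theta$ and arbitrary rates $\mathbb P(A=1\mid V=1,W)$, and put $\epsilon=\mathbb P(V=1\mid A=1)$.*

*(a) For any estimate $\hat P$ of $\mathbb P(A,\mathbf B)$, every minimizer $\hat\theta$ of $\|\Psi(\cdot)-\hat P\|_1$ over $\bar\Theta$ satisfies*

$$\|\hat\theta-\theta\|\le2L\big(\|\hat P-\mathbb P(A,\mathbf B)\|_1+2\epsilon\big).$$

*(b) If $\epsilon<\epsilon_0$ is known and one-sided conditional independence is assumed, then $\mathbb P(A,\mathbf B)$ determines $\mathbb P(V\mid A,\mathbf B)$ exactly.*

*Proof.* The derivative of $\Psi$ is injective almost everywhere. Otherwise, the constant rank theorem would give an open set of unidentified parameters. The image of the boundary of $\bar\Theta$ has dimension less than $\dim\Theta$, so its preimage is null.

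Thus almost every $\theta$ has an injective derivative and is the only preimage of $\Psi(\theta)$ in $\bar\Theta$. By compactness, there is an $L$ with

$$\|\theta'-\theta\|\le L\,\|\Psi(\theta')-\Psi(\theta)\|_1\quad\text{for all }\theta'\in\bar\Theta.$$

Moreover, $\|\mathbb P(A,\mathbf B)-\Psi(\theta)\|_1=2\,\mathbb P(A=1,V=1)\le2\epsilon$. The triangle inequality gives (a).

For (b), these two bounds show that any competing model has parameters within $4L\epsilon$ of $\theta$. One-sided conditional independence forces

$$\mathbb P(A=1\mid V=1,w)=\frac{\epsilon}{1-\epsilon}\,a(w)\,\frac{\mathbb P(V=0,w)}{\mathbb P(V=1,w)}.$$

So the observed distribution is a smooth function $\Psi_\epsilon$ of the parameters, and $\Psi_\epsilon\to\Psi$ in $C^1$ near $\theta$ as $\epsilon\to0$. Since the derivative of $\Psi$ at $\theta$ is injective, $\Psi_\epsilon$ is injective on a fixed ball around $\theta$ for all small $\epsilon$. ∎

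**Scope.** The theorem of Milli et al. holds at every parameter satisfying its assumptions, once its extra inputs are supplied. Our result removes those inputs at the cost of a null set of parameters. The converse in Theorem 1 concerns exact anchors, and it gives failure on an open set, not necessarily everywhere. The constants $L$ and $\epsilon_0$ depend on $\theta$. The polynomial running time refers to the graphical test, not to fitting the model.

## 6 Summary

We have characterized the binary Bayesian networks in which an exact, childless anchor identifies value from observed behavior alone at almost every parameter. A designer can run the test before collecting any data. When the network passes, the prior of value and the distribution of the anchor's parents given value can be estimated from the logs, and small anchor errors have small effects. When it fails, no method can recover value throughout the model without further information.

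## References

E. S. Allman, C. Matias and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.

E. S. Allman, J. A. Rhodes, E. Stanghellini and M. Valtorta (2015). Parameter identifiability of discrete Bayesian networks with hidden variables. *Journal of Causal Inference* 3. arXiv:1406.0541.

J. Bekker, P. Robberechts and J. Davis (2019). Beyond the selected completely at random assumption for learning from positive and unlabeled data. *ECML PKDD*. arXiv:1809.03207.

J. Bochnak, M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

C. Elkan and K. Noto (2008). Learning classifiers from only positive and unlabeled data. *KDD*.

K. Furmańczyk, J. Mielniczuk, W. Rejchel and P. Teisseyre (2022). Double logistic regression approach to biased positive-unlabeled data. arXiv:2209.07787.

S. Gordon, B. Mazaheri, Y. Rabani and L. Schulman (2023). Causal inference despite limited global confounding via mixture models. *CLeaR*. arXiv:2112.11602.

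Y. Halpern, S. Horng and D. Sontag (2015). Anchored discrete factor analysis. arXiv:1511.03299.

Y. Hirose, A. Narahara and T. Kanamori (2026). Mixture proportion estimation and weakly-supervised kernel test for conditional independence. *AISTATS*. arXiv:2604.07191.

M. Kuroki and J. Pearl (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101.

D. Leung, M. Drton and H. Hara (2016). Identifiability of directed Gaussian graphical models with one latent source. *Electronic Journal of Statistics* 10. arXiv:1505.01583.

S. Milli, L. Belli and M. Hardt (2021). From optimizing engagement to measuring value. *FAccT*. arXiv:2008.12623.

E. Stanghellini and B. Vantaggi (2013). Identification of discrete concentration graph models with one hidden binary variable. *Bernoulli* 19, 1920–1937.

J. Tian and J. Pearl (2002). A general identification condition for causal effects. *AAAI*.
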